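# Necessary and Sufficient Conditions on the Errors in a Cyclic Algorithm for the Multiple-Sets Split Common Fixed Point Problem in Infinite-Dimensional Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta, Postolache, Nandal and Chugh proved the strong convergence of a self-adaptive cyclic viscosity algorithm for demicontractive mappings. We add an error to each step of this algorithm. In an infinite-dimensional real Hilbert space, and for any weights $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we determine exactly which error sequences preserve strong convergence for all problems covered by their theorem. The criterion is sufficient in every dimension. It admits suitably oscillating errors of size $o(\sqrt{\alpha_n})$, whereas the usual hypotheses require summability or size $o(\alpha_n)$. For $\alpha_n=1/(n+1)$, mutually orthogonal errors of norm $n^{-p}$ satisfy it if and only if $p>3/4$.

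**Keywords:** demicontractive operators; inexact viscosity algorithm; split common fixed point problem; Kushner–Clark condition

**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

The split feasibility problem, posed by Censor and Elfving [1] in 1994, asks for a point of one convex set that a linear operator sends into another. In 2009, Censor and Segal [2] replaced the convex sets by fixed point sets. We consider the following multiple-sets version. Given a bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces, and mappings $S_i,U$ on $H_1$ and $T_j$ on $H_2$, find a point of

$$\Gamma=\Big\{q\in \operatorname{Fix}(U)\cap\bigcap_{i=1}^N\operatorname{Fix}(S_i):\ Aq\in\bigcap_{j=1}^M\operatorname{Fix}(T_j)\Big\}.\tag{1}$$

For demicontractive mappings, Moudafi [3] obtained weak convergence, and Cui and Wang [4] found a step size that does not involve $\|A\|$. A strongly convergent cyclic method was given by Gao, Kim and Wang [5]. In 2021, Gupta et al. [6, Theorem 1] combined cyclic control, viscosity approximation and the step size of [4] to solve (1). Their theorem assumes that every step is computed exactly.

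For methods of this type with weights $\alpha_n$, two hypotheses on an additive error $e_n$ are standard:

$$\sum_n\|e_n\|<\infty\qquad\text{or}\qquad \|e_n\|/\alpha_n\to0.\tag{2}$$

See Xu [7] and Boikanyo and Moroşanu [8]. Summable errors are also the usual setting for perturbation resilience [9,10]. Relative errors in proximal methods are treated in [11], and random errors for nonexpansive mappings in [12,13].

Conditions (2) ignore cancellation between errors. In stochastic approximation, cancellation is measured by the condition of Kushner and Clark [14]. Wang, Chong and Kulkarni [15] showed, under suitable hypotheses, that this condition is necessary and sufficient for convergence and is equivalent to a decomposition of the noise. There, however, the whole step is multiplied by $\alpha_n$. In the algorithm of [6] the fixed point steps are not damped, and we shall see that the Kushner–Clark condition no longer suffices.

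In this paper we find the missing condition. The resulting criterion gives strong convergence under exactly the hypotheses of [6] on the mappings and parameters. When $\dim H_1=\infty$, every error sequence that violates it destroys strong convergence for some problem satisfying those hypotheses. We know of no earlier characterization of this kind for viscosity or Halpern iterations. As applications, we obtain sharp thresholds for rounding, oscillating, orthogonal and random errors.

## 2. Preliminaries

All spaces are real. We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto a nonempty closed convex set $C$.

**Definition 1.** *A self-mapping $S$ of a Hilbert space with $\operatorname{Fix}(S)\neq\emptyset$ is $\tau$-demicontractive, $0\le\tau<1$, if*

$$\langle x-Sx,x-q\rangle\ge\tfrac{1-\tau}{2}\|x-Sx\|^2\quad\text{for all }x\text{ and all }q\in\operatorname{Fix}(S).\tag{3}$$

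*The mapping $I-S$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.*

The set $\operatorname{Fix}(S)$ consists precisely of the points $q$ that satisfy the inequality in (3) for all $x$. Hence it is closed and convex.

**Lemma 1** (cf. [4])**.** *Let $S$ be $\tau$-demicontractive on $H_1$ and let $T$ be $\mu$-demicontractive on $H_2$.*

1. *If $q\in\operatorname{Fix}(S)$, $0<\delta\le t\le1-\tau-\delta$ and $x'=(1-t)x+tSx$, then $\|x'-q\|^2\le\|x-q\|^2-\delta\|x'-x\|^2$.*
2. *If $Aq\in\operatorname{Fix}(T)$ and $r=(I-T)Ax\ne0$, then $A^*r\neq0$, and $x'=x-\frac{(1-\mu)\|r\|^2}{2\|A^*r\|^2}A^*r$ satisfies*
$$\|x'-q\|^2\le\|x-q\|^2-\|x'-x\|^2,\qquad(1-\mu)\|r\|\le2\|A\|\,\|x'-x\|.$$

**Proof.** Expand $\|x'-q\|^2$ and use (3). In the second case, (3) reads $\langle A^*r,x-q\rangle\ge\frac{1-\mu}2\|r\|^2$. The last inequality follows from $\|A^*r\|\le\|A\|\|r\|$. □

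Throughout, $\{\alpha_n\}\subset(0,1)$ is a fixed sequence with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $n_1=1$, and let $n_{k+1}$ be the least integer for which the *block* $I_k=\{n_k,\dots,n_{k+1}-1\}$ satisfies $\sum_{n\in I_k}\alpha_n\ge1$. This sum is less than $2$.

**Definition 2.** *For a sequence $\{r_n\}$ of numbers or vectors, put*

$$[r_n]_k=\max_{n_k\le l\le m<n_{k+1}}\Big\|\sum_{n=l}^m r_n\Big\|.$$

*The sequence is negligible if $[r_n]_k\to0$ as $k\to\infty$. We denote by $\mathcal B$ the class of nonnegative sequences with $\sup_k[r_n]_k<\infty$.*

Negligibility is a form of the Kushner–Clark condition, and it implies $r_n\to0$. If $r_n\ge0$, then $[r_n]_k=\sum_{n\in I_k}r_n$. Both properties in Definition 2 are preserved by a fixed shift of the index.

**Lemma 2.** *Let $0<\theta\le1$, $s_n\ge0$ and $s_{n+1}\le(1-\theta\alpha_n)s_n+r_n$ for all large $n$. Then*

$$\limsup_n s_n\le\Big(1+\frac1{1-e^{-\theta}}\Big)\limsup_k\,[r_n]_k.$$

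**Proof.** For large $k$ and $m\in I_k$,

$$s_{m+1}\le s_{n_k}\prod_{n=n_k}^m(1-\theta\alpha_n)+\sum_{n=n_k}^m\pi_nr_n,\qquad\pi_n=\prod_{l=n+1}^m(1-\theta\alpha_l).$$

The positive numbers $\pi_n$ increase to $\pi_m=1$. Thus the last sum is a convex combination of the sums $\sum_{n=l}^mr_n$, $n_k\le l\le m$. It follows that $s_{m+1}\le s_{n_k}+[r_n]_k$ and $s_{n_{k+1}}\le e^{-\theta}s_{n_k}+[r_n]_k$, which give the assertion. □

**Definition 3.** *Let $\varepsilon>0$. An $\varepsilon$-decomposition of $\{e_n\}\subset H_1$ is a representation*

$$e_n=(a_{n+1}-a_n)+b_n+c_n$$

*in which $\limsup_k[\|a_n\|^2+\|b_n\|]_k\le\varepsilon$, all $c_n$ lie in one finite-dimensional subspace, and $\{\|c_n\|\}\in\mathcal B$.*

The subspace and the bound for $\{c_n\}$ may depend on $\varepsilon$.

**Lemma 3.** *Suppose that $\{e_n\}$ has an $\varepsilon$-decomposition, where $0<\varepsilon\le1$.*

1. *If $e_n\to0$, then $\limsup_k[\|e_n\|^2]_k\le6\varepsilon$.*
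2. *If $\|\varphi_n\|\le B$ for all $n$ and $[\|\varphi_{n+1}-\varphi_n\|^2]_k\le B^2$ for all $k$, then*
$$\limsup_k\,[\langle e_n,\varphi_n\rangle]_k\le4B\sqrt\varepsilon+\limsup_k\,[|\langle c_n,\varphi_n\rangle|]_k.$$

**Proof.** Note that $\limsup_n\|a_n\|^2\le\varepsilon$. Taking the inner product of the decomposition with $e_n$ gives

$$\|e_n\|^2\le\|a_{n+1}-a_n\|^2+2\|e_n\|(\|b_n\|+\|c_n\|).$$

The block sum of the first term is at most $4[\|a_n\|^2]_k+2\|a_{n_{k+1}}\|^2$, and the second term is negligible if $e_n\to0$. This proves part 1. For $l\le m$ in $I_k$,

$$\sum_{n=l}^m\langle a_{n+1}-a_n,\varphi_n\rangle=\langle a_{m+1},\varphi_m\rangle-\langle a_l,\varphi_l\rangle-\sum_{n=l+1}^m\langle a_n,\varphi_n-\varphi_{n-1}\rangle.$$

By the Cauchy–Schwarz inequality, this has modulus at most $3B\sqrt\varepsilon+o(1)$. The terms $b_n$ contribute at most $B\varepsilon+o(1)$, which proves part 2. □

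## 3. Main Result

Fix $H_1$ and $\{\alpha_n\}$. By *standard data* we mean any choice of the following objects, which are those of [6, Theorem 1]:

- a Hilbert space $H_2$ and a bounded linear operator $A:H_1\to H_2$;
- mappings $S_1,\dots,S_N,U$ on $H_1$ and $T_1,\dots,T_M$ on $H_2$, demicontractive with constants $\eta_i$, $\kappa$ and $\mu_j$, such that $I-S_i$, $I-U$ and $I-T_j$ are demiclosed at zero and $\Gamma\ne\emptyset$;
- a contraction $g:H_1\to H_1$ with constant $\gamma\in[0,1)$, and a point $x_1\in H_1$;
- parameters $\lambda_n\in[\delta,1-\kappa-\delta]$ and $\beta_n\in[\delta,1-\max_i\eta_i-\delta]$, for some $\delta>0$.

Put $i(n)=(n\bmod N)+1$ and $j(n)=(n\bmod M)+1$. Given errors $\{e_n\}\subset H_1$, define

$$\begin{cases}
u_n=x_n-\rho_nA^*(I-T_{j(n)})Ax_n,\\
v_n=(1-\lambda_n)u_n+\lambda_nUu_n,\\
y_n=\alpha_ng(x_n)+(1-\alpha_n)v_n,\\
w_n=(1-\beta_n)y_n+\beta_nS_{i(n)}y_n,\\
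x_{n+1}=w_n+e_n.
\end{cases}\tag{4}$$

Here $\rho_n=0$ if $T_{j(n)}Ax_n=Ax_n$, and otherwise

$$\rho_n=\frac{(1-\mu_{j(n)})\|(I-T_{j(n)})Ax_n\|^2}{2\|A^*(I-T_{j(n)})Ax_n\|^2}.$$

Let $z$ denote the unique fixed point of the contraction $P_\Gamma g$.

**Theorem 1.** *For $\{e_n\}\subset H_1$, consider the following statements.*

*(i) For all standard data, the sequence $\{x_n\}$ defined by (4) converges strongly to $z$.*

*(ii) The sequence $\{e_n\}$ is negligible, and $\{\langle e_n,\varphi_n\rangle\}$ is negligible whenever $\varphi_n\rightharpoonup0$ and $\{\|\varphi_{n+1}-\varphi_n\|^2\}\in\mathcal B$.*

*(iii) The sequence $\{e_n\}$ is negligible and has an $\varepsilon$-decomposition for every $\varepsilon>0$.*

*Then (ii) ⇒ (iii) ⇒ (i). If $\dim H_1=\infty$, the three statements are equivalent.*

**Proof. (ii) ⇒ (iii).** Let $H_0$ be the closed span of the errors. Choose finite-dimensional subspaces $V_1\subset V_2\subset\cdots$ of $H_0$ with dense union. On the space of families $(\varphi_n)_{n\in I_k}$ in $H_0$, use the norm

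$$\max\Big\{\max_n\|\varphi_n\|,\ \ j\max_n\|P_{V_j}\varphi_n\|,\ \ \Big(\sum_{n_k<n<n_{k+1}}\|\varphi_{n-1}-\varphi_n\|^2\Big)^{1/2}\Big\}.$$

Let $m_{k,j}$ be the norm of the functional $\varphi\mapsto\sum_{n\in I_k}\langle e_n,\varphi_n\rangle$.

We claim that $\inf_j\limsup_km_{k,j}=0$. Otherwise there are $t>0$ and $k_1<k_2<\cdots$ with $m_{k_j,j}>t$. On $I_{k_j}$, choose a family whose $j$-th norm is at most one and at which the functional exceeds $t$. Set $\varphi_n=0$ on the other blocks. Then $\varphi_n\rightharpoonup0$ and $[\|\varphi_{n+1}-\varphi_n\|^2]_k\le5$, contrary to (ii).

Given $\varepsilon\in(0,1]$, fix $j$ with $\limsup_km_{k,j}<\varepsilon$. The map

$$\varphi\mapsto\big((\varphi_n),(jP_{V_j}\varphi_n),(\varphi_{n-1}-\varphi_n)\big)$$

is an isometric embedding into $\ell^\infty(H_0)\oplus_\infty\ell^\infty(V_j)\oplus_\infty\ell^2(H_0)$, where the index sets are finite. By the Hahn–Banach theorem, there are $a_n,b_n\in H_0$ and $c'_n\in V_j$ such that

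$$\sum\|b_n\|+\sum\|c_n'\|+\Big(\sum\|a_n\|^2\Big)^{1/2}=m_{k,j}$$

and, for all $\varphi$,

$$\sum_{n\in I_k}\langle e_n,\varphi_n\rangle=\sum_{n\in I_k}\langle b_n+jc_n',\varphi_n\rangle+\sum_{n_k<n<n_{k+1}}\langle a_n,\varphi_{n-1}-\varphi_n\rangle.$$

Put $a_{n_k}=0$ for every $k$, and $c_n=jc'_n$. Comparing coefficients gives an $\varepsilon$-decomposition.

**(iii) ⇒ (i).** We have $e_n\to0$, and $\{\|e_n\|^2\}$ is negligible by Lemma 3. Put $\theta=1-\gamma$, $h=g(z)-z$, $d_n=w_n-x_n$ and

$$D_n=\|u_n-x_n\|^2+\|v_n-u_n\|^2+\|w_n-y_n\|^2.$$

We work with indices so large that $\alpha_n\le1/2$. The letter $C$ denotes constants independent of $n$.

For $q\in\Gamma$, let $K_q=\|g(q)-q\|^2/\theta$. By convexity, $\|g(x_n)-q\|^2\le\gamma\|x_n-q\|^2+K_q$. Hence Lemma 1 and the convexity of the squared norm give

$$\|w_n-q\|^2\le(1-\theta\alpha_n)\|x_n-q\|^2+\alpha_nK_q-\tfrac\delta2D_n.\tag{5}$$

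Next, write $y_n-z=\big(\alpha_n(g(x_n)-g(z))+(1-\alpha_n)(v_n-z)\big)+\alpha_nh$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and Lemma 1 yield

$$\|w_n-z\|^2\le(1-\theta\alpha_n)\|x_n-z\|^2+2\alpha_n\langle h,y_n-z\rangle.\tag{6}$$

Finally, since $y_n-v_n=\alpha_n(g(x_n)-v_n)$ and $\|v_n-z\|\le\|x_n-z\|$,

$$\max\{\|u_n-x_n\|,\|y_n-x_n\|,\|d_n\|\}\le\sqrt{3D_n}+\alpha_n(2\|x_n-z\|+\|h\|).\tag{7}$$

**Step 1.** *The sequence $\{x_n\}$ is bounded and $\{D_n\}\in\mathcal B$.*

Take a $1$-decomposition and put $f_n=b_n+c_n$. Then $\{\|a_n\|^2\}$ and $\{\|f_n\|\}$ belong to $\mathcal B$, and in particular are bounded. For $q\in\Gamma$, put $X_n(q)=\|x_n-a_n-q\|$. We have $x_{n+1}-a_{n+1}=w_n-a_n+f_n$ and

$$\|w_n-a_n-q\|^2=X_n(q)^2+\|w_n-q\|^2-\|x_n-q\|^2-2\langle a_n,d_n\rangle.\tag{8}$$

Take $q=z$ and write $X_n=X_n(z)$. Insert (5) and (7) into (8), and use

$$2\|a_n\|\sqrt{3D_n}\le\tfrac\delta4D_n+\tfrac{12}\delta\|a_n\|^2.$$

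The difference between $\|x_n-z\|$ and $X_n$ is bounded, so the terms linear in $X_n$ can be absorbed by Young's inequality. We obtain

$$\|w_n-a_n-z\|^2\le(1-\tfrac\theta2\alpha_n)X_n^2+r_n-\tfrac\delta4D_n,\qquad r_n=C(\alpha_n+\|a_n\|^2).\tag{9}$$

Thus $X_{n+1}\le\big((1-\frac\theta2\alpha_n)X_n^2+r_n\big)^{1/2}+\|f_n\|$. Starting at a large index $m$ with $Y_m=X_m^2$ and $Z_m=0$, define

$$Y_{n+1}=(1-\tfrac\theta2\alpha_n)Y_n+r_n,\qquad Z_{n+1}=(1-\tfrac\theta4\alpha_n)Z_n+\|f_n\|.$$

Induction and the triangle inequality in $\mathbb R^2$ give $X_n\le\sqrt{Y_n}+Z_n$. By Lemma 2, $\{x_n\}$ is bounded, and by (5) so is $\{w_n\}$. Consequently, for each fixed $q\in\Gamma$,

$$X_{n+1}(q)^2\le\|w_n-a_n-q\|^2+C\|f_n\|.\tag{10}$$

Combining (9) and (10) and summing over a block shows that $\{D_n\}\in\mathcal B$. By (7), the sequences $\{\|d_n\|^2\}$, $\{\|y_n-x_n\|^2\}$ and $\{\|x_{n+1}-x_n\|^2\}$ also belong to $\mathcal B$.

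**Step 2.** *If $W$ is a finite-dimensional subspace of $L=\operatorname{span}(\Gamma-z)$, then $\{\|P_Wd_n\|\}\in\mathcal B$.*

For $q\in\Gamma$, put $\sigma_n(q)=\|x_n-q\|^2-\|w_n-q\|^2+\alpha_nK_q$. From (5), (8) and (10),

$$0\le\sigma_n(q)\le X_n(q)^2-X_{n+1}(q)^2+C\|f_n\|+\|a_n\|^2+\|d_n\|^2+\alpha_nK_q.$$

Hence $\{|\sigma_n(q)|\}\in\mathcal B$. Moreover,

$$2\langle d_n,q-z\rangle=\sigma_n(q)-\sigma_n(z)-\alpha_n(K_q-K_z).$$

Therefore $\{|\langle d_n,v\rangle|\}\in\mathcal B$ for each $v\in L$. Apply this to an orthonormal basis of $W$.

**Step 3.** *If $O\supset\Gamma$ is weakly open, the number of $n\in I_k$ with $x_n\notin O$ is bounded in $k$.*

Let $\ell=\max\{N,M\}$ and $\Lambda_n=D_n+\dots+D_{n+\ell-1}$, so that $\{\Lambda_n\}\in\mathcal B$. It suffices to find $\tau>0$ such that $\Lambda_n\ge\tau$ for all large $n$ with $x_n\notin O$.

If there is no such $\tau$, there are indices $m_t\to\infty$ with $\Lambda_{m_t}\to0$ and $x_{m_t}\rightharpoonup p\notin O$. By (7) and $e_n\to0$, the points $x_n,u_n,y_n$ with $m_t\le n<m_t+\ell$ differ from $x_{m_t}$ by $o(1)$. By (4) and Lemma 1,

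$$\|u_n-Uu_n\|+\|y_n-S_{i(n)}y_n\|+\|(I-T_{j(n)})Ax_n\|\le C\sqrt{D_n}.$$

Every value of $i(n)$ and of $j(n)$ occurs among these $\ell$ indices. Demiclosedness and the weak continuity of $A$ now give $p\in\Gamma$, a contradiction.

**Step 4.** *The sequence $\{\langle e_n,x_n-z\rangle\}$ is negligible.*

Choose $B$ with $\|x_n-z\|\le B$ and $[\|x_{n+1}-x_n\|^2]_k\le B^2$ for all $n$ and $k$. Fix $\varepsilon\in(0,1]$ and take an $\varepsilon$-decomposition, with $c_n\in V$, $\dim V<\infty$ and $K=\sup_k[\|c_n\|]_k$. Let $F$ be the closure of $L$, and fix $t>0$.

Approximating the images under $P_F$ of an orthonormal basis of $V$ by elements of $L$, we find a finite-dimensional $W\subset L$ with

$$\|P_V(P_F-P_W)\|=\|(P_F-P_W)P_V\|\le t.$$

Write $x_n-z=\psi_n+\varphi_n$, where $\psi_n=P_W(x_n-z)$.

We first treat $\psi_n$. For $l\le m$ in $I_k$, put $s_n=P_W\sum_{i=l}^{n-1}e_i$. Since $\psi_{n+1}-\psi_n=P_Wd_n+P_We_n$, summation by parts gives

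$$\sum_{n=l}^m\langle e_n,\psi_n\rangle=\langle s_{m+1},\psi_{m+1}\rangle-\tfrac12\|s_{m+1}\|^2-\sum_{n=l}^m\langle s_{n+1},P_Wd_n\rangle-\tfrac12\sum_{n=l}^m\|P_We_n\|^2.$$

All the partial sums that occur here have norm at most $[e_n]_k$. By Step 2 and the negligibility of $\{e_n\}$ and $\{\|e_n\|^2\}$, the right side tends to zero uniformly in $l,m$. Thus $\{\langle e_n,\psi_n\rangle\}$ is negligible.

To treat $\varphi_n$, consider

$$O=\{x:\|P_V(I-P_F)(x-z)\|<t\},\qquad Q=\{v:\|P_Vv\|\le t(B+1)\}.$$

The set $O$ is weakly open and contains $\Gamma$, and $x_n\in O$ implies $\varphi_n\in Q$. Put $\hat\varphi_n=P_Q\varphi_n$. By Step 3, $\hat\varphi_n\neq\varphi_n$ for only a bounded number of indices in each block. Since $e_n\to0$, the sequence $\{\langle e_n,\varphi_n-\hat\varphi_n\rangle\}$ is negligible.

The mapping $P_Q(I-P_W)$ is nonexpansive and fixes $0$. Hence Lemma 3 applies to $\{\hat\varphi_n\}$ with the same $B$. Also, $|\langle c_n,\hat\varphi_n\rangle|\le t(B+1)\|c_n\|$. Altogether,

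$$\limsup_k\,[\langle e_n,x_n-z\rangle]_k\le4B\sqrt\varepsilon+tK(B+1).$$

Let $t\to0$, and then let $\varepsilon\to0$.

**Step 5.** *We have $x_n\to z$.*

Since $z=P_\Gamma g(z)$, the weakly open set $\{x:\langle h,x-z\rangle<t\}$ contains $\Gamma$ for each $t>0$. Step 3 and $\alpha_n\to0$ give

$$\limsup_k\,[\alpha_n\langle h,x_n-z\rangle^+]_k\le2t.$$

The sequences $\{\alpha_n^2\}$ and $\{\|e_n\|^2\}$ are negligible. By Step 1 and the Cauchy–Schwarz inequality, so are $\{\alpha_n\|y_n-x_n\|\}$ and $\{|\langle e_n,d_n\rangle|\}$. Together with Step 4, this shows that

$$R_n=2\alpha_n\langle h,y_n-z\rangle^++2\langle e_n,x_n-z\rangle+2\langle e_n,d_n\rangle+\|e_n\|^2$$

is negligible. By (6),

$$\|x_{n+1}-z\|^2\le(1-\theta\alpha_n)\|x_n-z\|^2+R_n,$$

and Lemma 2 gives $x_n\to z$.

**(i) ⇒ (ii) when $\dim H_1=\infty$.** Take $N=M=1$, $H_2=\mathbb R$, $A=0$, $T_1=I$, $U=I$, $g=0$ and $\lambda_n=\beta_n=1/2$. With $S=S_1$, the algorithm becomes

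$$y_n=(1-\alpha_n)x_n,\qquad x_{n+1}=\tfrac12(y_n+Sy_n)+e_n.\tag{11}$$

For $S=I$, statement (i) gives $x_n\to0$. Hence $e_n=x_{n+1}-x_n+\alpha_nx_n$ is negligible.

Now let $\{\varphi_n\}$ be as in (ii). After scaling, we may assume $\|\varphi_n\|\le1/2$. Choose an orthonormal sequence $\{h_k\}$ such that $h_k$ is orthogonal to $e_n$ and $\varphi_n$ for all $n\in I_k$. Let $\omega_1$ be any unit vector, and put

$$\omega_{n+1}=\varphi_n+\sqrt{1-\|\varphi_n\|^2}\,h_k\qquad(n\in I_k).$$

These are unit vectors, $\omega_n\rightharpoonup0$, and $\langle e_n,\omega_{n+1}\rangle=\langle e_n,\varphi_n\rangle$. If $n-1$ and $n$ lie in the same block, then $\|\omega_{n+1}-\omega_n\|\le2\|\varphi_n-\varphi_{n-1}\|$. Thus $\{\|\omega_{n+1}-\omega_n\|^2\}\in\mathcal B$.

We construct an orbit first, and then a mapping that produces it. Choose $x_1\ne0$. Suppose that $y_n=(1-\alpha_n)x_n\ne0$ is defined. The point $\bar w_n=\langle y_n,\omega_n\rangle\omega_n$ satisfies $\|2\bar w_n-y_n\|=\|y_n\|$. Therefore the conditions

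$$\|2w_n-y_n\|<\|y_n\|,\qquad\|w_n-\bar w_n\|<2^{-n}\tag{12}$$

define a nonempty open set of points $w_n$. Avoiding finitely many of them, choose $w_n$ so that $x_{n+1}=w_n+e_n$ gives $y_{n+1}\notin\{0,y_1,\dots,y_n\}$.

The distance from $y_{n+1}$ to the line $\mathbb R\omega_n$ tends to zero. Hence

$$\text{every bounded subsequence of }\{y_n\}\text{ converges weakly to }0.\tag{13}$$

In particular, each $y_n$ is isolated from the other terms. We may thus choose pairwise disjoint closed balls $B_n$, with centers $y_n$ and radii

$$0<\varrho_n<\min\{2^{-n},\ \|y_n\|-\|2w_n-y_n\|\}.$$

Define

$$Sy=\begin{cases}\big(1-\|y-y_n\|/\varrho_n\big)(2w_n-y_n),&y\in B_n,\\0,&y\notin\bigcup_nB_n.\end{cases}$$

Then $S0=0$ and $\|Sy\|<\|y\|$ for $y\neq0$. So $\operatorname{Fix}(S)=\{0\}$, the mapping $S$ is $0$-demicontractive, and it is continuous at $0$. By (13), the balls form a locally finite family away from $0$. Hence $S$ is continuous everywhere.

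To check demiclosedness, let $\xi_m\rightharpoonup\xi$ and $\xi_m-S\xi_m\to0$. After passing to a subsequence, one of three cases occurs.

- No $\xi_m$ lies in a ball. Then $\xi_m\to0$, so $\xi=0$.
- All $\xi_m$ lie in one ball. Then $\{S\xi_m\}$ lies in a compact segment. A subsequence of $\{\xi_m\}$ therefore converges strongly, and $S\xi=\xi$ by continuity.
- We have $\xi_m\in B_{n(m)}$ with $n(m)\to\infty$. Then $y_{n(m)}\rightharpoonup\xi$, so $\xi=0$ by (13).

Thus the data are standard. Since $\frac12(y_n+Sy_n)=w_n$, the constructed orbit satisfies (11), and (i) gives $x_n\to0$.

Put $t_n=\langle x_n,\omega_n\rangle$, so that $t_n\to0$. Take the inner product of $x_{n+1}=w_n+e_n$ with $\omega_{n+1}$. Using (12) and $\langle\omega_n,\omega_{n+1}\rangle=1-\frac12\|\omega_{n+1}-\omega_n\|^2$, we get

$$\big|\langle e_n,\varphi_n\rangle-(t_{n+1}-t_n)\big|\le|t_n|\big(\alpha_n+\tfrac12\|\omega_{n+1}-\omega_n\|^2\big)+2^{-n}.$$

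Both the right side and $\{t_{n+1}-t_n\}$ are negligible. This proves (ii). □

**Remark 1.** *The case $e_n=0$ is [6, Theorem 1]. Either condition in (2) makes $\{\|e_n\|\}$ negligible, and then (iii) holds with $a_n=c_n=0$. The errors may depend on the iterates, since (iii) need only hold for the sequence that actually occurs.*

**Remark 2.** *Passing to $x_n-a_n$ in Step 1 is a familiar device in the analysis of error feedback [16]. Slowly turning, weakly null unit vectors underlie the counterexamples of Genel and Lindenstrauss [17] and Hundal [18], and we borrow that idea in the proof of necessity.*

**Remark 3.** *The proof of necessity uses only one continuous quasi-nonexpansive mapping at a time. We do not claim that (iii) is necessary in finite dimensions, for an individual problem, or for the smaller class of nonexpansive mappings.*

## 4. Applications

The five split problems in [6, Section 4] are instances of (1), so the algorithms given there tolerate all errors satisfying (iii). We now evaluate the criterion for concrete errors. In this section $\dim H_1=\infty$, and $\{e_n\}$ is called *admissible* if it satisfies the equivalent statements of Theorem 1. That theorem and Lemma 3 give

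$$e_n=a_{n+1}-a_n+b_n\ \text{ with }\{\|a_n\|^2+\|b_n\|\}\text{ negligible}\ \Longrightarrow\ \{e_n\}\text{ admissible},\tag{14}$$

$$\{e_n\}\text{ admissible}\ \Longrightarrow\ \{\|e_n\|^2\}\text{ negligible}.\tag{15}$$

### 4.1. Rounding Errors

Fix tolerances $\varepsilon_n\ge0$. In *plain rounding*, $x_{n+1}$ is any point within $\varepsilon_n$ of $w_n$. In *compensated rounding*, which follows the principle of [16,19], $x_{n+1}$ is any point within $\varepsilon_n$ of $w_n-a_n$, where $a_1=0$ and $a_{n+1}=x_{n+1}-(w_n-a_n)$.

**Theorem 2.** *With plain rounding, $x_n\to z$ for all standard data and all permitted choices if and only if $\{\varepsilon_n\}$ is negligible. With compensated rounding, the same holds if and only if $\{\varepsilon_n^2\}$ is negligible.*

**Proof.** Sufficiency follows from (14), because in the compensated case $e_n=a_{n+1}-a_n$ and $\|a_{n+1}\|\le\varepsilon_n$. For necessity, fix a unit vector $v$. In the plain case take $e_n=\varepsilon_nv$. In the compensated case take $a_{n+1}=(-1)^n\varepsilon_nv$. Then $\|e_n\|\ge\varepsilon_n$, and (15) applies. □

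In particular, compensation allows any tolerance $o(\sqrt{\alpha_n})$.

### 4.2. Oscillating Errors

**Theorem 3.**

1. *Let $\varepsilon_n$ decrease to $0$, and let $\zeta_n$ be unit vectors with bounded partial sums. Then $\{\varepsilon_n\zeta_n\}$ is admissible if and only if $\{\varepsilon_n^2\}$ is negligible.*
2. *Let $\{\zeta_n\}$ be relatively compact. Then $\{\alpha_n\zeta_n\}$ is admissible if and only if it is negligible.*

**Proof.** In part 1, Abel summation shows that $a_n=-\sum_{m\ge n}\varepsilon_m\zeta_m$ exists and that $\|a_n\|\le C\varepsilon_n$. Apply (14) and (15). In part 2, choose a finite-dimensional subspace $V$ within distance $\varepsilon/2$ of every $\zeta_n$. Then $a_n=0$, $b_n=\alpha_n(I-P_V)\zeta_n$ and $c_n=\alpha_nP_V\zeta_n$ form an $\varepsilon$-decomposition. □

### 4.3. Orthogonal and Random Errors

**Theorem 4.** *Let $\alpha_n=(n+1)^{-s}$ with $0<s\le1$, and let $p>0$.*

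1. *If $\{h_n\}$ is orthonormal, then $\{n^{-p}h_n\}$ is admissible if and only if $p>3s/4$.*
2. *Let $\xi_n$ be independent symmetric signs and let $v$ be a unit vector. Then $\{n^{-p}\xi_nv\}$ is almost surely admissible if $p\ge3s/4$, and almost surely not admissible if $p<3s/4$.*

**Proof.** Since $\sum_{I_k}\alpha_n<2$, we have $n\asymp n_k$ on $I_k$. Hence $\nu_k=|I_k|\asymp n_k^s$, and

$$\tau_k:=n_k^{-p}\nu_k^{3/4}\asymp n_k^{3s/4-p}.$$

Suppose the blocks are divided into intervals $J$. For $n\in J$, put $a_n=\sum_{m\in J,\,m<n}e_m$. Put $f_n=\sum_{m\in J}e_m$ at the last index of $J$, and $f_n=0$ elsewhere. Then

$$e_n=a_{n+1}-a_n+f_n.\tag{16}$$

All the constructions below are needed only for large $k$.

**Part 1.** Use intervals of length $\asymp\sqrt{\nu_k}$ in (16). Orthogonality gives $[\|a_n\|^2]_k=O(\tau_k^2)$ and $[\|f_n\|]_k=O(\tau_k)$. Thus (14) applies if $p>3s/4$.

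Conversely, put $\ell_k=\lceil\sqrt{\nu_k}\rceil$ and

$$\varphi_n=\ell_k^{-1/2}\sum_{m\in I_k}\big(1-|m-n|/\ell_k\big)^+h_m\qquad(n\in I_k).$$

Then $\|\varphi_n\|^2\le2$ and $\varphi_n\rightharpoonup0$. Within a block, $\|\varphi_{n+1}-\varphi_n\|^2\le2/\ell_k^2$, so these squared increments belong to $\mathcal B$. Since $\sum_{I_k}\langle e_n,\varphi_n\rangle\asymp\tau_k$, statement (ii) fails if $p\le3s/4$.

**Part 2.** Let $p\ge3s/4$, so that $n_k^{-p}=O(\nu_k^{-3/4})$. Fix $r>4/s$. Since $n_k\ge k$, we have $\sum_k\nu_k^{-r/4}<\infty$. Consequently, random variables whose $L^r$ norms are $O(\nu_k^{-1/4})$ tend to zero almost surely. By the inequalities of Doob and Khintchine, this applies to $[e_n]_k$.

Fix $t\in(0,1)$ and use (16) with intervals of length between $t\sqrt{\nu_k}$ and $3t\sqrt{\nu_k}$. For $X_k=[\|a_n\|^2]_k$ and $Y_k=[\|f_n\|]_k$, we have

$$\mathbb EX_k\le Ct,\qquad\mathbb EY_k\le Ct^{-1/2},$$

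with $C$ independent of $t$. For fixed $t$, each of $X_k$ and $Y_k$ is a sum of $O(\sqrt{\nu_k})$ independent terms. By Khintchine's inequality, these terms have $L^r$ norms $O(\nu_k^{-1/2})$. The Marcinkiewicz–Zygmund inequality then shows that $X_k-\mathbb EX_k$ and $Y_k-\mathbb EY_k$ have $L^r$ norms $O(\nu_k^{-1/4})$. Hence, almost surely, (16) is a $Ct$-decomposition with $b_n=0$ and $c_n=f_n\in\mathbb Rv$. Taking $t=1/2,1/3,\dots$ proves (iii).

Now let $p<3s/4$ and $t_k=1/\log\nu_k$. Divide $I_k$ into intervals $J$ of length $\asymp t_k\sqrt{\nu_k}$. For $n\in J$, put

$$\chi_n=\frac{\operatorname{dist}(n,\mathbb Z\setminus J)}{|J|},\qquad Z_J=\sum_{m\in J}\chi_mm^{-p}\xi_m,\qquad\varphi_n=t_k\chi_n\operatorname{sign}(Z_J)\,v.$$

For every realization, $\varphi_n\to0$ and the increments within $I_k$ are $O(\nu_k^{-1/2})$. So $\{\varphi_n\}$ is allowed in (ii). Put

$$G_k=\sum_{n\in I_k}\langle e_n,\varphi_n\rangle=t_k\sum_{J\subset I_k}|Z_J|.$$

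Khintchine's inequality and independence give

$$\mathbb EG_k\asymp\sqrt{t_k}\,\tau_k\to\infty,\qquad\frac{\operatorname{Var}G_k}{(\mathbb EG_k)^2}=O\big(t_k/\sqrt{\nu_k}\big)\to0.$$

Thus $G_k\to\infty$ in probability, and almost surely along a subsequence. Hence (ii) fails almost surely. □

For $s=1$ and $1/2<p\le3/4$, the errors in part 1 are negligible and even form an unconditionally convergent series, yet they are not admissible. So the Kushner–Clark condition alone does not suffice.

In part 2, one event of probability one gives convergence for all standard data simultaneously. Below the threshold, the mapping that causes failure depends on the realization of the errors. The statement therefore does not exclude almost sure convergence for a problem fixed in advance.
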